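\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\def\qed{\hfill$\diamondsuit$}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm var}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\T}{{\cal T}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{Forward Screening of Variables for Bounded-Degree Interaction Structures with Arbitrarily Correlated Redundant Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated sure independence screening retains variables instead of effects. We ask whether screening variables can overcome arbitrary correlation with the redundant variables. Consider a quadratic model with $p$ normal explanatory variables, $s$ of them active, error variance $\sigma^2$, and signal-to-noise ratio at most the sample size $n$. Suppose that the number of main effects and the degree of the interaction graph are bounded, and that the correlation matrix of the active variables has its smallest eigenvalue bounded below. The rest of the correlation matrix is unknown and arbitrary. We show that forward regression over variables attains prediction error $O\{\sigma^2(s\log p+s^2\log^2n)/n\}$ in polynomial time, provided that $n\gtrsim(s\log p+s^2\log^2n)\log n$. This is the minimax rate when $\log p\ge s\log^2n$. Under separation and signal conditions, a second stage finds the active set exactly. The results extend to higher-order interactions. Forward regression over effects can converge slowly on the same models. Finding an accurate small set of variables becomes NP-hard if the degree bound, the eigenvalue bound, or the distributional assumption is dropped.
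\end{abstract}

\section{Introduction}
\label{sec:introduction}

Strong correlation among explanatory variables is a basic obstacle to variable screening, and interactions are usually expected to make it worse. Suppose that we have $n$ independent observations from
\begin{equation}
\label{eq:model}
y=f({\bm x})+\epsilon,\qquad f({\bm x})=\sum_{|I|\le m}\beta_Iz_I,\qquad z_I=\prod_{j\in I}x_j,
\end{equation}
where $I$ runs over subsets of $\{1,\dots,p\}$, $m\ge2$ is fixed, and $\epsilon\sim{\cal N}(0,\sigma^2)$ is independent of ${\bm x}$. The variables are centered with unit variances and have an unknown correlation matrix ${\bm\Sigma}$. A variable is active if it occurs in an effect with $\beta_I\ne0$, and redundant otherwise. We write $\T$ for the active set and $s=|\T|\ge1$. The case $m=2$ is the usual model with main effects and pairwise interactions.

Zhang~\cite{zhang2024} distinguishes two kinds of screening for this model. Effect-based screening retains a set of products $z_I$. Variable-based screening, such as his aggregated correlation sure independence screening (AcorSIS), retains a set of variables and passes all of their products to a shrunk model. His reason for preferring variables is the strong hierarchical restriction. His theory assumes that every important effect is marginally correlated with $y$, and it bounds the eigenvalues of all small subsets of effects, including the redundant ones.

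We ask whether the shrunk model offers more than hierarchy. Can a variable-based method work, in polynomial time and at the rate of exhaustive search, with no assumption on the correlations of the redundant variables? For linear models there is strong evidence against such a result~\cite{foster2015,lin2026,zwj2014}. An interaction model is a linear model in the products, so one might expect the same answer.

Our main finding is that the answer is positive for interactions of bounded degree. Let $m=2$ and let ${\bm x}$ be normal. Suppose that there are at most $\Delta$ main effects, that each variable occurs in at most $\Delta$ interactions, and that $\gamma=\lambda_{\min}({\bm\Sigma}_{\T\T})>0$. Then, whichever variables have been selected so far, adding at most $\Delta+1$ more removes a fraction of order $\gamma/s$ of the remaining approximation error. This holds for all values of the coefficients and for every completion of ${\bm\Sigma}_{\T\T}$ to a correlation matrix, singular or not. For fixed $\Delta$ and $\gamma$, it yields the rate in the abstract under the conditions on $n$ stated there. With a separation margin $\omega$ and signal strength $\beta_*$, it also yields exact selection, at a sample size with the optimal dependence $1/(\omega\beta_*^2)$ up to logarithms.

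The reason is that the shrunk model, once squares are included, depends on the selected variables only through their linear span. Screening is therefore a search for a subspace containing the gradient of $f$. Interactions split that gradient into short pieces which cannot cancel, and these can be found one at a time.

We also determine the limits of this argument. For normal variables we characterize the regression functions for which a uniform contraction holds. We prove that none of the three assumptions can simply be dropped unless ${\rm NP}={\rm RP}$. Finally, we give a model with two interactions in which both the AcorSIS and effect-based forward regression fail.

In the literature, forward regression was studied as a screening method in~\cite{wang2009} and extended to interactions in~\cite{haozhang2014}. Stepwise methods that add a variable together with its quadratic terms appear in~\cite{jiangliu2014,liliu2019}. The form of our forward step comes from that work, and the guarantee is what is new. Minimax rates for interaction models are given in~\cite{she2018,yeyang2019}. The polynomial-time guarantees of comparable strength that we know of~\cite{hao2018,haozhang2014,she2018,yang2019} use restricted eigenvalue or irrepresentable conditions involving the redundant variables. Without such conditions the LASSO is guaranteed only a rate of order $(\log p/n)^{1/2}$. In linear models, these conditions have been weakened for a known ${\bm\Sigma}$ with few outlying eigenvalues~\cite{kelner2023} and for random supports~\cite{chandrasekaran2025}. We use neither assumption.

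Several ideas in the proofs have earlier sources. The benefit of rank against collinearity is known for multiple responses~\cite{davies2012}. Here there is one response, and the unknown partners of a variable play the role of the other responses. Gradients control approximation by subspaces in~\cite{constantine2014}. The greedy recursion is that of~\cite{barron2008}, and the repeated use of a slow-rate bound to obtain a fast rate appears in~\cite{kelner2023}. Our hardness reduction follows the pattern of~\cite{arora1997,foster2015}.

Section~\ref{sec:method} describes the method, and Section~\ref{sec:theory} states its properties. Section~\ref{sec:example} gives the example, and Section~\ref{sec:discussion} discusses what remains open. Proofs are in the appendix.

\section{Method}
\label{sec:method}

We write $\|q\|$ and $\|q\|_r$ for the $L^2$ and $L^r$ norms of $q({\bm x})$, and $|{\bm u}|$ for the Euclidean norm of a vector. The coordinate vectors are ${\bm e}_1,\dots,{\bm e}_p$.

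\subsection{Forward Screening of Variables}

For a set $S$ of variables, the shrunk model $V_S$ is the space of polynomials of degree at most $m$ in ${\bm x}_S=(x_j)_{j\in S}$. When $m=2$, it is the shrunk model of~\cite{zhang2024} with the squares added. Its approximation error is
$$
R(S)=\min_{g\in V_S}\|f-g\|^2.
$$
Algorithm~\ref{alg:forward} adds at most $b$ variables per step. It runs $L$ rounds of $k$ steps, with a fresh batch of observations in each round. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{\label{alg:forward} Variable-based forward screening}
\begin{algorithmic}[1]
\Statex{{\bf Input}: $n$ observations and positive integers $b$, $k$, $L$}
\Statex{{\bf Output}: A variable set $\hat S$ and a fit $\hat f\in V_{\hat S}$}
\State{Form disjoint batches of sizes $n_r=\lfloor n/(2L)+2^{r-L-2}n\rfloor$, $r=1,\dots,L$}
\State{$S\leftarrow\emptyset$}
\For{$r=1,\dots,L$}
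\For{$t=1,\dots,k$}
\State{Among $|J|\le b$, minimize the residual sum of squares of $V_{S\cup J}$ on batch $r$}
\State{$S\leftarrow S\cup J$}
\EndFor
\State{Set $S_r=S$, and let $\hat f_r$ be a least squares fit in $V_{S_r}$ on batch $r$}
\EndFor
\State{Return $\hat S=S_L$ and $\hat f=\hat f_L$}
\end{algorithmic}
\end{algorithm}

\subsection{Ranking by the Fitted Gradient}

The set $\hat S$ may contain good substitutes for the active variables instead of the active variables themselves. To identify $\T$, we rank all $p$ variables by means of $\nabla\hat f$. Take $2n$ further observations of ${\bm x}$, for which no responses are needed. Put the first $n$ in the rows of ${\bf X}$, call the others ${\bm x}_1',\dots,{\bm x}_n'$, and form the $n\times n$ matrix
$$
\hat{\bf F}=n^{-1}{\bf X}\,[\nabla\hat f({\bm x}_1'),\dots,\nabla\hat f({\bm x}_n')].
$$
Let ${\bf N}_J$ be the projection onto the orthogonal complement of the columns of ${\bf X}$ indexed by $J$. For an integer $\Delta$ and a tuning parameter $\eta>0$, define
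\begin{equation}
\label{eq:score}
{\rm score}(j)=\max_{J\ni j,\ |J|\le\Delta}\ \max_{|{\bm h}|=1}\ \frac{|{\bf N}_{J\setminus\{j\}}\hat{\bf F}{\bm h}|^2}{|{\bf N}_J\hat{\bf F}{\bm h}|^2+\eta^2}.
\end{equation}
The score is large if some direction of the fitted gradient is explained by a few variables, and $x_j$ is indispensable among them.

\subsection{Memory Requirement and Computational Cost}

Let $d=kbL$, so that $|\hat S|\le d$. Each step solves at most $(p+1)^b$ least squares problems with at most $(d+1)^m$ columns. For fixed $b$, Algorithm~\ref{alg:forward} needs $O(knd^{2m}p^b)$ operations and $O(np+nd^m)$ memory. When $b=2$, the dependence on $p$ is that of the AcorSIS. The inner maximum in~\eqref{eq:score} is a generalized eigenvalue, so for fixed $\Delta$ all scores are obtained from $O(p^\Delta)$ eigenvalue problems of order $n$. Neither exponent of $p$ depends on $s$.

\section{Theoretical Property}
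\label{sec:theory}

The bound on the prediction error needs two conditions.

{\it Condition 1.} There is $c_1\ge1$ such that every polynomial $q$ of degree at most $m$ satisfies $\|q\|_4\le c_1\|q\|$ and $\E(\nabla q^\top{\bm\Sigma}\nabla q)\le c_1\|q\|^2$.

{\it Condition 2.} There is a decomposition $\nabla f=\sum_{i}z_{I_i}{\bm u}_i$, with ${\bm u}_i\in\mathbb R^p$, $|I_i|\le m-1$, and $|I_i\cup\supp({\bm u}_i)|\le b$, such that
$$
\Big(\sum_i|{\bf A}{\bm u}_i|\Big)^2\le\kappa\,\E|{\bf A}\nabla f|^2\quad\mbox{for every $p\times p$ matrix }{\bf A}.
$$

Condition 1 passes from a random vector to its linear images, so it does not restrict ${\bm\Sigma}$. Every centered normal vector satisfies it with $c_1=3^{m/2}$. The first inequality is hypercontractivity, and the second holds with constant $m$ by the Hermite expansion~\cite{janson1997}.

Condition 2 involves only the active variables. To verify it, put
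$$
{\bm u}_I=\sum_{j\notin I}\beta_{I\cup\{j\}}{\bm e}_j,\qquad{\cal I}=\{I:|I|\le m-1,\ {\bm u}_I\ne{\bm 0}\},
$$
so that $\nabla f=\sum_{I\in{\cal I}}z_I{\bm u}_I$. We say that $f$ has {\it interaction degree} at most $\Delta$ if every ${\bm u}_I$ has at most $\Delta$ nonzero entries. Let $\lambda$ be the smallest eigenvalue of $(\E z_Iz_{I'})_{I,I'\in{\cal I}}$, and recall that $\gamma=\lambda_{\min}({\bm\Sigma}_{\T\T})$.

\begin{lem}
\label{lem:condition}
(a) If $f$ has interaction degree at most $\Delta$ and $\lambda>0$, then Condition 2 holds with $b=\Delta+m-1$ and $\kappa=|{\cal I}|/\lambda$.

(b) Let $\tau_j=\sum_{I\ni j}\beta_I^2$. If the matrix $\{\E(\partial_jf\,\partial_lf)/(\tau_j\tau_l)^{1/2}\}_{j,l\in\T}$ has smallest eigenvalue $\lambda'>0$, then Condition 2 holds with $b=m$ and $\kappa=ms_E/\lambda'$, where $s_E$ is the number of nonzero effects.
\end{lem}

When $m=2$, interaction degree at most $\Delta$ means that there are at most $\Delta$ main effects and that the interaction graph has maximum degree at most $\Delta$. In this case $|{\cal I}|\le s+1$ and $\lambda\ge\gamma$. Part (b) allows hubs and many main effects. For $m=2$ and $\gamma>0$, it applies whenever the symmetric $s\times s$ matrix of interaction coefficients is nonsingular.

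The next lemma is the key step.

\begin{lem}
\label{lem:key}
Assume Conditions 1 and 2, and let $C_0=c_1^{4m+1}$. For every set $S$ there are $g\in V_S$ and $\phi_i\in V_{S\cup J_i}$, with $|J_i|\le b$, such that
\begin{equation}
\label{eq:key}
f=g+\sum_i\phi_i,\qquad\Big(\sum_i\|\phi_i\|\Big)^2\le C_0\kappa R(S).
\end{equation}
Consequently, $\min_{|J|\le b}R(S\cup J)\le\{1-1/(C_0\kappa)\}R(S)$.
\end{lem}

\begin{thm}
\label{thm:prediction}
(Prediction error). Assume Conditions 1 and 2. Let $d=kbL$ and $\Lambda=d^m+kb\log p$. There is a constant $C$, depending only on $m$ and $c_1$, with the following property. If $k\ge C\kappa$ and $n\ge CL\Lambda$, then with probability at least $1-2/p-Cn^{-1/3}$,
$$
R(\hat S)\le\|\hat f-f\|^2\le4^{-L}\var(f)+C\sigma^2\Lambda/n.
$$
\end{thm}

The theorem has no minimum signal condition, and redundant variables may be exact linear combinations of active ones. Identifying $\T$ requires some separation. Let $v(w\mid J)$ be the residual variance in the linear regression of $w$ on ${\bm x}_J$.

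{\it Condition 3.} There is $\omega\in(0,1]$ such that $v(w\mid J)\ge\omega\,v(w\mid J\cap\T)$ for every linear combination $w$ of the active variables and every $J$ with $|J|\le\Delta$.

For $\Delta=1$, this says that the squared multiple correlation of each redundant variable with ${\bm x}_\T$ is at most $1-\omega$. In general it involves only $\Delta$ redundant variables at a time, however large $s$ is. Put $\beta_*=\min_{j\in\T}\max_{I\ni j}|\beta_I|$.

\begin{thm}
\label{thm:selection}
(Exact selection). Assume Conditions 1 and 3, and let $f$ have interaction degree at most $\Delta$. Let $\hat f$ be a polynomial of degree at most $m$, independent of the additional observations, with $\|\hat f-f\|\le\delta$. If $0<\eta\le(\lambda\gamma\omega)^{1/2}\beta_*/16$ and $n\ge C(s+|{\cal I}|+\Delta\log p)$, then with probability at least $1-1/p-C(\delta^2/\eta^2+s^2/n)$,
$$
\max_{j\notin\T}{\rm score}(j)\le18/\omega<24/\omega\le\min_{j\in\T}{\rm score}(j).
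$$
Here $C$ depends only on $c_1$.
\end{thm}

Lemma~\ref{lem:condition}(a) and the two theorems give the following result for pairwise interactions.

\begin{cor}
\label{cor:pairwise}
Let $m=2$ and $n,p\to\infty$, with $c_1$, $\Delta$, and $\gamma>0$ fixed. Assume Condition 1, interaction degree at most $\Delta$, and $\var(f)\le n\sigma^2$. Take $b=\Delta+1$, $k=\lceil Cs/\gamma\rceil$, and $L=\lceil\log_2n\rceil$. Suppose that $n\ge C'(s\log p+s^2\log^2n)\log n$, where $C$ and then $C'$ are large enough. Then, with probability tending to one,
$$
\|\hat f-f\|^2=O(r_n),\qquad r_n=\sigma^2(s\log p+s^2\log^2n)/n.
$$
If also Condition 3 holds, $r_n=o(\omega\beta_*^2)$, and $\eta=\gamma\omega^{1/2}\beta_*/16$, then the $s$ largest scores identify $\T$ with probability tending to one.
\end{cor}

These bounds can be compared with standard lower bounds, which apply to all estimators.

\begin{prop}
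\label{prop:lower}
Consider normal variables, $m=2$, $\Delta=1$, ${\bm\Sigma}_{\T\T}={\bf I}$, $s$ even, and $p\ge Cs$. The minimax prediction error is at least $c\sigma^2s\log(p/s)/n$. Under Condition 3, exact selection with probability $2/3$, uniformly over models with signal strength $\beta_*$, requires $n\ge c\sigma^2\log p/(\omega\beta_*^2)$. Here $c$ and $C$ are absolute positive constants.
\end{prop}

Thus $r_n$ is the minimax rate when $\log p\ge s\log^2n$. In the same regime, the requirement $r_n=o(\omega\beta_*^2)$ is within a factor of about $s$ of what exhaustive search needs.

The next theorem identifies the block size that a given regression function requires. Let $G$ be the span of the values of $\nabla f$, which is the span of the vectors ${\bm u}_I$.

\begin{thm}
\label{thm:characterization}
(Characterization). Fix $f$, a centered normal law for ${\bm x}_\T$ with $\gamma>0$, and $b\ge m$. The following statements are equivalent.

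(i) There is $c>0$ such that $\min_{|J|\le b}R(S\cup J)\le(1-c)R(S)$ for every $p$, every jointly normal choice of redundant variables, and every $S$.

(ii) The space $G$ is spanned by vectors with at most $b$ nonzero entries.
\end{thm}

For a linear model, $G$ is the line through the coefficient vector, and (ii) forces $b\ge s$. For the three models simulated in~\cite{zhang2024}, $G$ is spanned by ${\bm e}_1,{\bm e}_4,{\bm e}_5,{\bm e}_6$ and possibly ${\bm e}_2+{\bm e}_3$, so $b=2$ suffices.

Finally, let $m=2$, $\sigma=0$, and $\var(f)\le p$. For fixed $c_1$, $\Delta$, and $\gamma>0$, Theorem~\ref{thm:prediction} gives in polynomial time a set of $O(s\log p)$ variables with $R(\hat S)\le p^{-4}$. Each of the three assumptions is needed for this.

\begin{thm}
\label{thm:hardness}
(Hardness). Let $m=2$, $\sigma=0$, and $\var(f)\le p$, and fix $c>0$. Consider any one of the following classes of models.

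(a) The variables are normal, $\gamma\ge1/2$, and $\Delta$ is unrestricted.

(b) The variables are normal, $\Delta=1$, and ${\bm\Sigma}_{\T\T}$ may be singular.

(c) $\Delta=1$ and ${\bm\Sigma}_{\T\T}={\bf I}$, but only the first inequality of Condition 1 is assumed, with $c_1=9$.

\noindent
Unless ${\rm NP}={\rm RP}$, no randomized algorithm running in time polynomial in $p$ returns, with probability at least $2/3$ on every model in the class, a set $S$ with $|S|\le s(\log p)^c$ and $R(S)\le p^{-4}$. The algorithm may be given $s$, ${\bm\Sigma}$, and independent observations, to polynomially many bits.
\end{thm}

\section{Example}
\label{sec:example}

We compare the methods at the population level, where the calculation is exact. Let $g_i$, $h_i$, and $\xi_{il}$, for $i=1,2$ and $l=1,\dots,N$, be independent standard normal variables. The active variables are
$$
x_1=\frac{g_1+g_2}{\sqrt2},\quad x_2=\frac{2h_1+h_2}{\sqrt5},\quad x_3=\frac{g_1-g_2}{\sqrt2},\quad x_4=\frac{2h_1-h_2}{\sqrt5},
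$$
and the regression function is
$$
f=(\sqrt{10}/2)(x_1x_2+x_3x_4)=2g_1h_1+g_2h_2.
$$
The redundant variables are $h_1$, $h_2$, and $w_{il}=(4g_i+\xi_{il})/\sqrt{17}$. Thus $p=2N+6$, $\Delta=1$, and $\gamma=2/5$. Effect-based forward regression adds at each step the monomial of degree at most two that most reduces the error after refitting.

\begin{prop}
\label{prop:example}
In this example, the following hold at the population level.

(a) The AcorSIS with at most $N+1$ variables retains no active variable, and its shrunk model has error at least $1$.

(b) In its first $t\le N$ steps, effect-based forward regression uses no active variable, and its error is at least $1/(1+16t)$.

(c) After $t$ steps, variable-based forward regression with $b=2$ has error at most $5e^{-ct}$, for an absolute constant $c>0$.
\end{prop}

The two forward methods search over the same pairs of variables. They differ in whether products of variables chosen at different steps are admitted.

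\section{Discussion}
\label{sec:discussion}

Screening variables has a justification that does not rest on hierarchy. Under Conditions 1 and 2, no correlation with the redundant variables can slow the decrease of the error below a fixed geometric rate. In this sense a model with many interactions of bounded degree is easier to screen than a model with many main effects.

Some gaps remain. We do not know whether a polynomial-time method can avoid the term $s^2\log^2n$ in Corollary~\ref{cor:pairwise}, or the factor $s$ in the sample size for exact selection. The cost $p^b$ is practical only for small $b$, and the tuning parameters depend on bounds for $\kappa$ and, in the ranking stage, for the signal strength. Theorem~\ref{thm:hardness} concerns methods that return a small set of variables, and it does not exclude other predictors.

\appendix

\section{Proofs}

We use the following bound of Oliveira~\cite[Theorem 3.1 of the arXiv version]{oliveira2016}. Let $W$ be a space of functions of dimension at most $D$ on which $\|q\|_4\le c_1\|q\|$. Let $\|\cdot\|_n$ be the empirical $L^2$ norm of $n$ independent observations. If $n\ge Cc_1^4\{D+\log(2/\alpha)\}$ for an absolute constant $C$, then with probability at least $1-\alpha$,
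\begin{equation}
\label{eq:lower isometry}
\|q\|_n^2\ge\|q\|^2/2\quad\mbox{for all }q\in W.
\end{equation}
We write $|{\bm v}|_\Sigma=\|{\bm v}^\top{\bm x}\|=({\bm v}^\top{\bm\Sigma}{\bm v})^{1/2}$.

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:condition}.} For (a), apply the definition of $\lambda$ to each coordinate of ${\bf A}\nabla f=\sum_Iz_I{\bf A}{\bm u}_I$. This gives $\E|{\bf A}\nabla f|^2\ge\lambda\sum_I|{\bf A}{\bm u}_I|^2$, and the Cauchy--Schwarz inequality finishes the proof. For (b), use the decomposition $\nabla f=\sum_I\sum_{j\in I}z_{I\setminus\{j\}}\beta_I{\bm e}_j$, which has at most $ms_E$ nonzero terms. Since $\E(\nabla f\nabla f^\top)\succeq\lambda'{\rm diag}(\tau_j)$,
$$
\E|{\bf A}\nabla f|^2\ge\lambda'\sum_j\tau_j|{\bf A}{\bm e}_j|^2=\lambda'\sum_I\sum_{j\in I}|{\bf A}\beta_I{\bm e}_j|^2,
$$
and we conclude in the same way. \qed

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:key}.} Choose a matrix ${\bf P}$ such that $({\bf P}{\bm x})_j$ is the best linear predictor of $x_j$ from ${\bm x}_S$. We take its columns outside $S$ to be zero and its $j$th row to be ${\bm e}_j^\top$ for $j\in S$. Let ${\bf Q}={\bf I}-{\bf P}$. Then ${\bf Q}^\top{\bm v}={\bm 0}$ whenever ${\bm v}$ is supported on $S$. Also $|{\bf Q}^\top{\bm v}|_\Sigma\le|{\bm v}|_\Sigma$ for every ${\bm v}$, because ${\bm v}^\top{\bf Q}{\bm x}$ is the residual of ${\bm v}^\top{\bm x}$.

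Put $g({\bm x})=f({\bf P}{\bm x})$, which belongs to $V_S$. Integrating $\nabla f$ along the segment from ${\bf P}{\bm x}$ to ${\bm x}$ gives $f=g+\sum_i\phi_i$, where
$$
\phi_i({\bm x})=({\bm u}_i^\top{\bf Q}{\bm x})\int_0^1\prod_{j\in I_i}({\bf P}{\bm x}+t{\bf Q}{\bm x})_j\,dt.
$$
This polynomial belongs to $V_{S\cup J_i}$ with $J_i=I_i\cup\supp({\bm u}_i)$.

For a linear form $\ell$, Condition 1 applied to $\ell^a$ gives $\|\ell\|_{4a}\le c_1^{1/a}\|\ell\|_{2a}$ for $a\le m$. Taking $a=1,2,4,\dots$ yields $\|\ell\|_{2m}\le c_1^2\|\ell\|$. Each factor under the integral has $L^2$ norm at most one, so H\"older's inequality gives $\|\phi_i\|\le c_1^{2m}|{\bf Q}^\top{\bm u}_i|_\Sigma$.

Let $g^*\in V_S$ attain $R(S)$. Its gradient is supported on $S$, so ${\bf Q}^\top\nabla g^*={\bm 0}$. Condition 2 with ${\bf A}={\bm\Sigma}^{1/2}{\bf Q}^\top$, followed by Condition 1, gives
$$
\Big(\sum_i|{\bf Q}^\top{\bm u}_i|_\Sigma\Big)^2\le\kappa\,\E|{\bf Q}^\top\nabla(f-g^*)|_\Sigma^2\le\kappa\,\E|\nabla(f-g^*)|_\Sigma^2\le\kappa c_1R(S).
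$$
This proves~\eqref{eq:key}.

Let $\Gamma=R(S)-\min_{|J|\le b}R(S\cup J)$ and $e=f-g^*$. Adding the best multiple of $\phi_i$ to $g^*$ shows that $|\E(e\phi_i)|\le\Gamma^{1/2}\|\phi_i\|$. Since $e$ is orthogonal to $V_S$, we have $R(S)=\sum_i\E(e\phi_i)\le\{\Gamma C_0\kappa R(S)\}^{1/2}$. This proves the last assertion. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:prediction}.} The batch sizes sum to at most $n$, and $n_r\ge n/(4L)+2^{r-L-2}n$ because $n\ge4L$. Fix a round $r$ and condition on the earlier batches. Then $S_{r-1}$ is fixed, and so is the decomposition~\eqref{eq:key} for $S=S_{r-1}$. In this proof, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ denote empirical averages over batch $r$. Put $M=\sum_i\|\phi_i\|_n$.

{\it Step 1: the greedy recursion.} Let $e_t$ be the least squares residual on this batch after $t$ steps of the round, and let $a_t=\|e_t\|_n^2-\|\epsilon\|_n^2$. We have $\langle e_t,y\rangle_n=\|e_t\|_n^2$ and $\langle e_t,g\rangle_n=0$. Hence
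$$
\sum_i\langle e_t,\phi_i\rangle_n=\langle e_t,f\rangle_n=\|e_t\|_n^2-\langle e_t,\epsilon\rangle_n\ge a_t/2.
$$
Every $J_i$ is a candidate in the next step, so $|\langle e_t,\phi_i\rangle_n|\le(a_t-a_{t+1})^{1/2}\|\phi_i\|_n$. If $a_k>0$, then $a_0\ge\dots\ge a_k>0$ and $a_t-a_{t+1}\ge a_t^2/(4M^2)$. It follows that $1/a_{t+1}\ge1/a_t+1/(4M^2)$. In all cases, therefore,
\begin{equation}
\label{eq:greedy}
\|\hat f_r-f\|_n^2-2\langle\epsilon,\hat f_r-f\rangle_n=a_k\le4M^2/k.
\end{equation}

{\it Step 2: three events.} There are at most $(p+1)^{kb}$ possible values $S'$ of $S_r$. Each space $W_{S'}=V_{S'}+\mathbb Rf$ has dimension at most $(d+1)^m+1$. Take $\alpha=\{Lp(p+1)^{kb}\}^{-1}$, for which $\log(2/\alpha)\le C\Lambda$.

First,~\eqref{eq:lower isometry} holds on all the spaces $W_{S'}$, except with probability $1/(Lp)$.

Second, given the explanatory variables, the squared empirical norm of the projection of $\epsilon$ on $W_{S'}$ is $\sigma^2/n_r$ times a $\chi^2$ variable. We have ${\rm Pr}\{\chi_D^2>2D+3\log(1/\alpha)\}\le\alpha$. Hence the maximum $Z$ of these squared norms is at most $C\sigma^2\Lambda/n_r$, except with probability $1/(Lp)$.

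Third, let $B=\sum_i\|\phi_i\|$, and discard the terms with $\|\phi_i\|=0$, which vanish almost surely. By the Cauchy--Schwarz inequality, $M^2$ is at most $B$ times the sample mean of $\sum_i\phi_i^2/\|\phi_i\|$. This variable has mean $B$ and $L^2$ norm at most $c_1^2B$. By Chebyshev's inequality, $M^2\le2B^2\le2C_0\kappa R(S_{r-1})$, except with probability $c_1^4/n_r$.

{\it Step 3: contraction.} Since $\hat f_r-f\in W_{S_r}$, we have $2\langle\epsilon,\hat f_r-f\rangle_n\le\|\hat f_r-f\|_n^2/2+2Z$. On the three events,~\eqref{eq:greedy} gives
$$
\|\hat f_r-f\|^2\le2\|\hat f_r-f\|_n^2\le\frac{16M^2}{k}+8Z\le\frac{32C_0\kappa}{k}R(S_{r-1})+\frac{C\sigma^2\Lambda}{n_r}.
$$
Put $\hat f_0=\E f$. Then $R(S_{r-1})\le\|\hat f_{r-1}-f\|^2$ for every $r$. If $k\ge128C_0\kappa$, iteration yields
$$
\|\hat f_L-f\|^2\le4^{-L}\var(f)+\frac{C\sigma^2\Lambda}{n}\sum_{r=1}^L4^{r-L}2^{L-r+2}\le4^{-L}\var(f)+\frac{8C\sigma^2\Lambda}{n}.
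$$
The total failure probability is at most $2/p+4c_1^4L^2/n$. Finally, $n\ge L\Lambda\ge L^3$ implies $L^2/n\le n^{-1/3}$. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:selection}.} Define ${\bf F}$ as $\hat{\bf F}$ with $f$ in place of $\hat f$. Let ${\bf Z}$ be the $n\times|{\cal I}|$ matrix of the values $z_I({\bm x}_a')$, and let ${\bf U}$ have columns ${\bm u}_I$. Then ${\bf F}={\bf X}{\bf U}{\bf Z}^\top/n$. We work on the intersection of the following events.

(E1) The operator norm of $\hat{\bf F}-{\bf F}$ is at most $\eta$.

(E2) ${\bf Z}^\top{\bf Z}/n\succeq(\lambda/2){\bf I}$, and $|{\bf X}{\bm v}|^2/n\ge|{\bm v}|_\Sigma^2/2$ whenever ${\bm v}$ is supported on $\T\cup J$ with $|J|\le\Delta$.

(E3) $|{\bf X}{\bm v}|^2/n\le2|{\bm v}|_\Sigma^2$ whenever ${\bm v}$ is supported on $\T$.

The expected squared Frobenius norm of $\hat{\bf F}-{\bf F}$ is $\E|\nabla(\hat f-f)|_\Sigma^2\le c_1\delta^2$, so (E1) fails with probability at most $c_1\delta^2/\eta^2$. By~\eqref{eq:lower isometry} and a union bound, (E2) fails with probability at most $1/p$. The sample second moment matrix of ${\bm\Sigma}_{\T\T}^{-1/2}{\bm x}_\T$ has expected squared Frobenius distance at most $c_1^4s^2/n$ from the identity. This bounds the probability that (E3) fails.

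Let $j\notin\T$, let $J\ni j$ have size at most $\Delta$, and let $|{\bm h}|=1$. We have ${\bf F}{\bm h}={\bf X}{\bm v}/\sqrt n$ for some ${\bm v}$ supported on $\T$. Let $w$ be the linear form with coefficients ${\bm v}$. Since $J\cap\T\subseteq J\setminus\{j\}$, Condition 3 gives
$$
|{\bf N}_{J\setminus\{j\}}{\bf F}{\bm h}|^2\le2v(w\mid J\cap\T)\le\frac2\omega v(w\mid J)\le\frac4\omega|{\bf N}_J{\bf F}{\bm h}|^2.
$$
By (E1), $|{\bf N}_{J\setminus\{j\}}\hat{\bf F}{\bm h}|\le3\omega^{-1/2}(|{\bf N}_J\hat{\bf F}{\bm h}|+\eta)$. Hence ${\rm score}(j)\le18/\omega$.

Now let $j\in\T$. Choose $I\in{\cal I}$ such that the $j$th entry of ${\bm u}_I$ has absolute value at least $\beta_*$, and take $J=\supp({\bm u}_I)$. By (E2), there is ${\bm h}_0$ with $|{\bm h}_0|^2\le2/\lambda$ such that ${\bf Z}^\top{\bm h}_0/\sqrt n$ is the coordinate vector of $I$. For ${\bm h}={\bm h}_0/|{\bm h}_0|$ we have ${\bf F}{\bm h}={\bf X}{\bm u}_I/(\sqrt n|{\bm h}_0|)$. Therefore ${\bf N}_J{\bf F}{\bm h}={\bm 0}$, and (E2) gives
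$$
|{\bf N}_{J\setminus\{j\}}{\bf F}{\bm h}|\ge(\lambda\gamma)^{1/2}\beta_*/2\ge8\eta\omega^{-1/2}.
$$
By (E1), the numerator in~\eqref{eq:score} is at least $49\eta^2/\omega$ and the denominator is at most $2\eta^2$. \qed

\medskip\noindent
{\bf Proof of Proposition~\ref{prop:lower}.} For a common design, the Kullback--Leibler divergence between the models $f$ and $f'$ is $n\|f-f'\|^2/(2\sigma^2)$.

For the first bound, take ${\bm\Sigma}={\bf I}$. Assign to each $i\le s/2$ its own group of $q$ other variables $x_{(i,1)},\dots,x_{(i,q)}$, where $q=\lfloor2p/s\rfloor-1$. For ${\bm a}\in\{1,\dots,q\}^{s/2}$, let $f_{\bm a}=\theta\sum_ix_ix_{(i,a_i)}$. The Gilbert--Varshamov bound gives $\exp(cs\log q)$ vectors ${\bm a}$ at mutual Hamming distance at least $s/4$. For these, $\theta^2s/2\le\|f_{\bm a}-f_{{\bm a}'}\|^2\le\theta^2s$. Fano's inequality applies when $\theta^2$ is a small multiple of $\sigma^2\log q/n$.

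For the second bound, let $x_1,\dots,x_{s-1}$ be independent. Independently of them, let $x_s,\dots,x_p$ have common correlation $1-\omega$. For $j\ge s$, put
$$
f_j=\beta_*(x_1x_2+\dots+x_{s-3}x_{s-2}+x_{s-1}x_j).
$$
Condition 3 holds, because $x_j$ has a component of variance $\omega$ that is independent of all other variables. The pairwise divergences equal $n\omega\beta_*^2/\sigma^2$, and Fano's inequality finishes the proof. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:characterization}.} Constants in this proof depend only on $f$ and ${\bm\Sigma}_{\T\T}$. Identify ${\bm u}\in G$ with ${\bm u}^\top{\bm x}$, and give $G$ the $L^2$ inner product. As $\nabla f$ takes its values in $G$, $f$ is a polynomial in these linear forms. Its component $f_l$ in the $l$th Wiener chaos is thus identified isometrically with a symmetric tensor in $G^{\otimes l}$.

Let $P$ be the projection onto the span of ${\bm x}_S$. Conditional expectation given ${\bm x}_S$ acts on the $l$th chaos as $P^{\otimes l}$~\cite[Chapter 4]{janson1997}, and $\E(f\mid{\bm x}_S)\in V_S$. Let $K_S$ be the compression of $I-P$ to $G$, that is, the conditional covariance of $G$ given ${\bm x}_S$. Then
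$$
R(S)=\sum_{l=1}^m\big\langle f_l,\{I-(I-K_S)^{\otimes l}\}f_l\big\rangle.
$$
The part that is linear in $K_S$ is $\tr(HK_S)$, where $H=\E(\nabla f\otimes\nabla f)$ is positive definite on $G$. For $t_1,\dots,t_l\in[0,1]$, the number $1-\prod_a(1-t_a)$ lies between $m^{-1}\sum_at_a$ and $\sum_at_a$, and it differs from the latter by at most $m^2\max_at_a^2$. Diagonalizing $K_S$, we obtain
\begin{equation}
\label{eq:expansion}
R(S)\asymp\tr K_S,\qquad R(S)=\tr(HK_S)+O\{(\tr K_S)^2\}.
\end{equation}

Assume (ii), and fix a basis of $G$ made of $L^2$-normalized vectors with at most $b$ nonzero entries. We may assume that $R(S)>0$. Some basis vector $u$ has $\langle u,K_Su\rangle\ge c\,\tr K_S$. With $J=\supp(u)$, the span of ${\bm x}_{S\cup J}$ contains $(I-P)u$. Hence
$$
K_S-K_{S\cup J}\succeq\frac{K_Su\otimes K_Su}{\langle u,K_Su\rangle},
$$
and the right side has trace at least $\langle u,K_Su\rangle$. By~\eqref{eq:expansion}, $R(S)-R(S\cup J)\ge cR(S)-CR(S)^2$. This proves (i) when $R(S)\le r_0$, for a constant $r_0>0$.

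If $R(S)>r_0$, let $e=f-\E(f\mid{\bm x}_S)$. Since $R(S)=\sum_I\beta_I\E(ez_I)$, some $I$ satisfies $|\E(ez_I)|\ge cR(S)\|z_I\|$. Adding its $|I|\le m\le b$ variables reduces the error by at least $c^2r_0R(S)$. Thus (i) holds.

Now assume that (ii) fails. Let $G_0$ be the span of the vectors in $G$ with at most $b$ nonzero entries. Let $G_1\ne\{0\}$ be its orthogonal complement in $G$, with orthonormal basis $(g_i)$. Take as redundant variables an orthonormal basis of $G_0$ and the standardized variables $g_i+\rho\xi_i$, where the $\xi_i$ are new independent standard normal variables. Let $S$ consist of all the redundant variables.

Let $J\subseteq\T$ with $|J|\le b$. If $g\in G_1$ equals $g_0+u$, with $g_0\in G_0$ and $u$ supported on $J$, then $u\in G$. Hence $u\in G_0$, and so $g=0$. The conditional covariance ${\bf C}_J$ of $(g_i)$ given $G_0$ and ${\bm x}_J$ is therefore nonsingular. The operator $K_{S\cup J}$ vanishes on $G_0$, and on $G_1$ it equals
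$$
({\bf C}_J^{-1}+\rho^{-2}{\bf I})^{-1}=\rho^2{\bf I}+O(\rho^4).
$$
This includes the case $J=\emptyset$. By~\eqref{eq:expansion}, $R(S\cup J)/R(S)\to1$ as $\rho\to0$, for each of the finitely many $J$. Thus (i) fails. \qed

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:hardness}.} A label cover instance is a bipartite multigraph with edge set $E$, a finite alphabet, and a map $\pi_e$ on the alphabet for each edge. A labeling $(a_v)$ satisfies the edge $e=(u,v)$, with $u$ on the left, if $\pi_e(a_u)=a_v$. The value of the instance is the largest fraction of edges that can be satisfied. For every $c'>0$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-c'}$ on instances of size $N$ with alphabet size at most $N$~\cite[Corollary 1.4 of the arXiv version]{dinur2014}. As usual, edge weights are replaced by parallel edges, and an undefined value of $\pi_e$ is treated as an extra symbol that is not a label.

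{\it Construction.} Replace each vertex by as many copies as its degree. Replace each edge by edges, with the same map, between all copies of its endpoints. The new graph has $\nu=2|E|$ vertices and degrees at most $\nu^2$. Take independent standard normal variables $g_v$ and $g_{e,a}$, and put
$$
w_{v,a}=\begin{cases}g_v+\nu^{-1}\sum_{e\ni v}g_{e,\pi_e(a)},&v\mbox{ on the left},\\ g_v-\nu^{-1}\sum_{e\ni v}g_{e,a},&v\mbox{ on the right},\end{cases}\qquad F=\sum_vg_v.
$$
The variances of the $w_{v,a}$ lie in $[1,2]$. If $(a_v)$ satisfies all edges, then $F=\sum_vw_{v,a_v}$. The covariance matrix of $(w_{v,a_v})_v$ is at least ${\bf I}$, so its correlation matrix is at least ${\bf I}/2$. We use the following explanatory variables, after standardization. All the $z$ variables are independent of the $w$ variables.

(a) Take the $w_{v,a}$ and a standard normal $z$, with $y=zF=\sum_vz\,w_{v,a_v}$.

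(b) Take the $w_{v,a}$ and identical copies $z_v$ of $z$, with $y=zF=\sum_vz_vw_{v,a_v}$.

(c) Take independent uniform signs $z_v$ and the variables $z_vw_{v,a}$, with $y=F=\sum_vz_v\cdot(z_vw_{v,a_v})$.

If the value is $1$, each model lies in the corresponding class, with $s\le2\nu$ and $\var(f)=\nu\le p$. In (c), a quadratic polynomial in the explanatory variables has degree at most four in independent signs and normal variables, so hypercontractivity gives $\|q\|_4\le9\|q\|$. Observations can be simulated without knowing the labeling. The number $p$ is polynomial in $N$, and it is at least $\nu$ times the alphabet size.

{\it Decoding.} Given $S$, let $A_v$ be the set of labels $a$ for which $S$ contains the variable built from $w_{v,a}$. Suppose that $R(S)\le p^{-4}$. Conditioning also on all the $z$ variables can only reduce the error. Hence there are coefficients with
$$
\Big\|F-\sum_v\sum_{a\in A_v}c_{v,a}w_{v,a}\Big\|\le p^{-2}.
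$$
The coefficient of $g_v$ shows that $\sum_ac_{v,a}\ge1-p^{-2}$. If an edge $e=(u,v)$ had $\pi_e(A_u)\cap A_v=\emptyset$, the coefficient of $g_{e,a}$ would give $|c_{v,a}|\le\nu p^{-2}$ for every $a\in A_v$. Then $\sum_ac_{v,a}\le1/p$, a contradiction. Thus every edge has a consistent pair of listed labels.

Conversely, suppose that every edge has such a pair and that $|S|\le t\nu$. Give each original vertex the shortest list among its copies. Then $\sum_{(u,v)\in E}(|A_u|+|A_v|)\le|S|\le2t|E|$. Uniform random labels from the lists satisfy $(u,v)$ with probability at least $4/(|A_u|+|A_v|)^2$. By Jensen's inequality, the value is at least $t^{-2}$.

Take $t=2(\log p)^c$ and $c'=2c+1$. Run the supposed algorithm, and accept if $|S|\le t\nu$ and every edge has a consistent pair. Instances of value $1$ are accepted with probability at least $2/3$. For large $N$, instances of value at most $(\log N)^{-c'}$ are never accepted. Hence ${\rm NP}={\rm RP}$. \qed

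\medskip\noindent
{\bf Proof of Proposition~\ref{prop:example}.} Call $x_1,x_3,w_{il}$ the left variables and $x_2,x_4,h_1,h_2$ the right variables. By sign symmetry, only the product of a left and a right variable can be correlated with $f$ or with the residuals below. Such a product has variance one.

(a) The aggregated correlation of a variable is the largest absolute correlation between $y$ and an effect containing it. Multiplied by the standard deviation of $y$, it equals $8/\sqrt{17}$ for $h_1$ and the $w_{1l}$. It is at most $(17/5)^{1/2}<8/\sqrt{17}$ for every other variable. The retained variables are thus among $h_1$ and the $w_{1l}$. They are independent of $g_2h_2$, so the error is at least $1$.

(b) Suppose that only effects of the form $w_{il}h_i$ have been chosen, $t_i$ of them for index $i$. Let $e_i$ be the residual of $g_i$ on the corresponding variables $w_{il}$. Its variance is $v_i=1/(1+16t_i)$. The residual of $f$ is $\sum_i\theta_ie_ih_i$, where $\theta_1=2$ and $\theta_2=1$. A new effect $w_{il}h_i$ reduces the error by $\theta_i^2v_i^2/(v_i+1/16)$. Let $\Gamma$ be the larger of these two numbers.

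In general, for a left variable $a$, the effect $a(b_1h_1+b_2h_2)$ reduces the error by
$$
\Big\{\sum_i\theta_ib_i\E(ae_i)\Big\}^2\Big/\sum_ib_i^2v_i(a),
$$
where $v_i(a)$ is the residual variance of $a$ on the chosen variables $w_{il}$ of index $i$. For $a=w_{il}$ with a partner other than $h_i$, this is less than $\Gamma$, since the other index contributes only to the denominator. For $a=x_1$ or $x_3$, the Cauchy--Schwarz inequality bounds it by
$$
\sum_i\frac{\theta_i^2v_i^2}{1+v_i}\le\Gamma\sum_i\frac{v_i+1/16}{1+v_i}.
$$
A summand on the right is at most $1/8$ if $t_i\ge1$, and it equals $17/32$ if $t_i=0$. The bound is thus below $\Gamma$ unless $t_1=t_2=0$. In that case the left side is $5/2<64/17=\Gamma$. By induction, only effects $w_{il}h_i$ are chosen, and the error is $4v_1+v_2\ge1/(1+16t)$.

(c) This follows from Lemmas~\ref{lem:condition}(a) and~\ref{lem:key}, since $\var(f)=5$. \qed

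\end{document}
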